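# How Often Is a Locally Optimal Path Globally Optimal in a Hierarchy of Learning Automata?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hierarchical system of learning automata is of type II if every automaton on the optimal path plays its own best action. This paper asks how common such hierarchies are. There are $N$ levels with $r$ actions per automaton, and the reward probabilities are drawn independently from a continuous law. The probability that *some* symmetric, monotone optimality criterion makes the hierarchy type II is shown to be $(\rho_r+o(1))^N$. The constant is explicit and independent of the law, with $\rho_2\approx0.793$ and $\rho_r\downarrow e^{-1/e}$. No scheme without upward information transfer has a better rate. The product criterion alone attains this rate exactly when the reward probabilities are scaled powers of uniform variables. We also find the smallest fraction of the automata on an optimal path that must give up their own best action. For $r=2$ it is about $0.185$.

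## 1. INTRODUCTION

A large decision problem is often split among many small decision makers, each seeing only the consequences of its own choices. Such an arrangement is cheap, but it succeeds only if the local choices add up to the best overall choice. It is therefore useful to know whether this agreement is typical, and whether a suitable performance index can make it so.

Hierarchies of learning automata [2] give a precise setting for the question. The automata occupy the nodes of a tree, each action has an unknown reward probability, and the system must find the best path from the root to a leaf. Thathachar and Sastry [1] call a hierarchy *type II* when the optimal path consists of the best actions of its own automata. In that case the levels can learn separately. For the remaining hierarchies they give an algorithm that passes estimates upward. They rank paths by the product of the reward probabilities, and point out that the sum and other criteria can also be used. They separate their classes by examples, but do not ask how large the classes are.

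In this paper we determine, on the exponential scale, the size of the type-II class among random hierarchies. The designer may use any criterion that is monotone and treats the levels alike, and may choose it after seeing all the reward probabilities. This freedom turns out to gain nothing in the exponent over the product criterion with uniform reward probabilities. We also measure how far a typical hierarchy is from type II.

The closest earlier work concerns trees with independent *additive* costs. The optimal cost was found to first order by Hammersley, Kingman and Biggins [3–5]. The effort needed to find an optimal or nearly optimal path was studied by Karp and Pearl [6], McDiarmid [7], Aldous [8] and Pemantle [9]. Harvey and Ginsberg [10] proposed searching paths in order of their number of departures from a local heuristic. For one fixed law and an additive criterion, exponential rarity of type II follows from [3–5] by a routine argument, which appears in the proof of Theorem 2(b). That argument needs the growth rate of the optimum, which is not available for a general criterion. To our knowledge, the sharp bounds over all criteria, laws and local rules are new, as is the identification of the extremal laws.

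Section 2 describes the model, and Section 3 the classes of paths to be compared. Section 4 states and proves the results. Section 5 gives numerical values, and Section 6 concludes.

## 2. A RANDOM HIERARCHICAL SYSTEM

Fix $r\ge2$. The hierarchy is the complete $r$-ary tree of depth $N$. A node at depth $k-1$ is an automaton of level $k$, and the $r$ arcs leaving it are its actions. The reward probabilities of the actions are independent, with a common atomless law $\mu$ on $[0,1]$. A *path* always runs from the root to a leaf. Its *labels* are the $N$ reward probabilities along it. Throughout, $U$ is uniform on $(0,1)$.

**Definition 1.** A *criterion* is a measurable function $f:[0,1]^N\to\mathbb R$ that is symmetric and nondecreasing in each variable. A path is *optimal* for $f$ if its labels give a strictly larger value of $f$ than those of every other path.

Strictness is the uniqueness assumption A1 of [1]. The product and the sum are criteria, and each has an optimal path almost surely. Another criterion is the probability that at least $m$ of $N$ independent responses are rewards.

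**Definition 2.** A *local rule* assigns a *preferred action* to each automaton $v$. This action may be any measurable function of an independent random seed and of the reward probabilities of all automata other than those strictly below $v$. The *greedy rule* prefers the action with the largest reward probability.

This definition covers learning without upward information transfer. Suppose that the responses are independent and binary, and that each automaton is updated using only information from its own level and the levels above. Put all the sampling randomness in the seed. Then the action that an automaton favors, at a given instant or in the limit, is given by a local rule.

## 3. TYPES OF PATHS

Say that $z\in[0,1]^N$ *covers* $x$ if there is a permutation $\tau$ with $z_{\tau(i)}\ge x_i$ for all $i$.

**Definition 3.** A path is *admissible* if its labels are not covered by those of any other path.

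A path is admissible if and only if it is optimal for some criterion. Indeed, if $z$ covers $x$, then $f(z)\ge f(x)$ for every criterion. Conversely, an admissible path with labels $x$ is optimal for $f(z)=\mathbf 1\{z\text{ covers }x\}$.

**Definition 4.** Given a local rule, the number of *departures* $D(\pi)$ of a path $\pi$ is the number of its actions that are not preferred. The unique path with $D=0$ is the *preferred path*. Under the greedy rule it is called the *greedy path*.

A hierarchy is of type II for $f$ when the greedy path is optimal for $f$. Hence it is of type II for some criterion exactly when the greedy path is admissible. Some symmetry among the levels is needed for the question to have content: if paths are ranked lexicographically by level, the greedy path is almost surely optimal.

We count admissible paths by their departures through
$$Z_N(w)=\sum_{\pi\text{ admissible}}w^{D(\pi)},\qquad 0\le w\le1,$$
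where $0^0=1$. Thus $EZ_N(0)$ is the probability that the preferred path is admissible.

## 4. THE LIMITS OF LOCAL DECISIONS

Define
$$g_w(u)=w+(1-w)u^{r-1},\qquad \rho(w,\theta)=\Big(r\int_0^1g_w(u)^\theta\,du\Big)^{1/\theta},\qquad \rho(w)=\inf_{\theta>1}\rho(w,\theta).$$
We have $\rho(w,\theta)\ge1$ for $\theta\le1$, and $\rho(w,\theta)\le r^{1/\theta}$ for all $\theta$. So the infimum may equally be taken over $\theta>0$. Put
$$\rho_r=\rho(0)=\min_{\theta>1}\Big(\frac r{1+(r-1)\theta}\Big)^{1/\theta}.\tag{1}$$
The minimum exists and is below $1$, since the function is below $1$ on $(1,\infty)$ and tends to $1$ at both ends. For $\theta>1$, the fraction in (1) decreases to $1/\theta$ as $r\to\infty$. Hence $\rho_r\downarrow e^{-1/e}$, and
$$\rho(w,\theta)\ge\rho_r\ge e^{-1/e}>\tfrac12 .\tag{2}$$

**Theorem 1.** *Let $0\le w\le1$.*

*(a) There is a sequence $\epsilon_N\to0$, depending only on $r$ and $w$, such that for every $\mu$ and every local rule*
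$$EZ_N(w)\le(\rho(w)+\epsilon_N)^N .$$

*(b) Let $w<1$, let $\mu$ be the law of $g_w(U)$, and let $\pi^*$ be the optimal path for the product. Under the greedy rule, $\big(E\,w^{D(\pi^*)}\big)^{1/N}\to\rho(w)$.*

The next theorem answers the question in the title.

**Theorem 2.** *(a) For every $\mu$, the probability that the hierarchy is of type II for some criterion is $(\rho_r+o(1))^N$. Under any local rule, the preferred path is admissible with probability at most $(\rho_r+o(1))^N$.*

*(b) Let $P_N(\mu)$ be the probability of type II for the product criterion. If $\mu$ is the law of $aU^b$ with $0<a\le1$ and $b>0$, then $P_N(\mu)^{1/N}\to\rho_r$. For every other $\mu$, $\limsup P_N(\mu)^{1/N}<\rho_r$.*

The distance of a typical hierarchy from type II is governed by
$$\delta_r=\sup_{\lambda>0}\ -\frac1\lambda\log\Big(r\int_0^1e^{-\lambda(1-u^{r-1})}\,du\Big).\tag{3}$$
This is positive, because the integral tends to $0$ as $\lambda\to\infty$.

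**Theorem 3.** *(a) For $0<a<\delta_r$ there is $c>0$ such that, for all large $N$, every $\mu$ and every local rule,*
$$\mathrm{Prob}[\text{some admissible path has at most }aN\text{ departures}]\le e^{-cN}.$$

*(b) Let $\mu$ be the law of $U^{r-1}$, and let $\pi^*$ be the optimal path for the sum. Under the greedy rule, $D(\pi^*)/N\to\delta_r$ in probability.*

The proofs use three known results.

**Proposition 1** [3–5]. *Give the arcs of the infinite $r$-ary tree independent costs distributed as a finite random variable $X\ge0$. Let $M_n$ be the least total cost from the root to depth $n$. Then, almost surely,*
$$M_n/n\to\sup_{\theta>0}\ -\theta^{-1}\log\big(rEe^{-\theta X}\big).$$

Take $X=-\log d$, where $d$ has law $\mu$. The largest product of labels $V_n$ in an $n$-level hierarchy then satisfies
$$V_n^{1/n}\to\inf_{\theta>0}(rEd^\theta)^{1/\theta}\quad\text{in probability}.\tag{4}$$

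**Proposition 2** (Harris [11]). *If $G_1,G_2$ are bounded, coordinatewise nonincreasing functions of finitely many independent real random variables, then $E[G_1G_2]\ge EG_1\,EG_2$.*

**Proposition 3** (Dilworth [12]). *A finite partially ordered set whose antichains have at most $m$ elements can be partitioned into at most $m$ chains.*

Most of the work is in Theorem 1(a). We first show that a path with few departures is unlikely to be the *only* path whose labels lie in a prescribed set (Lemmas 1 and 2). We then show that every admissible path is singled out in this way by a coarse description of its labels (Lemma 3). Finally we sum over the descriptions.

The quantile function of $\mu$ is strictly increasing, so it preserves covering. Until the end of the proof of Theorem 1(a), we may therefore assume that the labels are uniform on $(0,1)$. Fix $\theta>1$ and put
$$s=1-1/\theta,\qquad \psi(x)=x\,(\log(1/x))^s\quad(0<x\le1).$$
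The function $\psi$ is largest at $x=e^{-s}$. For integrable $q\ge0$, Hölder's inequality gives
$$r\int_0^1g_w\,q^s\le\rho(w,\theta)\Big(r\int_0^1q\Big)^s,\tag{5}$$
with equality only if $q$ is almost everywhere a multiple of $g_w^\theta$.

**Lemma 1.** *Let $F:(0,1)\to(0,1]$ be measurable with integral $m$, and let $u_1,\dots,u_r$ be independent and uniform. Let one index be selected, in a way that may depend on $u_1,\dots,u_r$. Put $w_i=1$ for the selected index and $w_i=w$ for the others. Then*
$$E\sum_{i=1}^r w_i\,\psi(F(u_i))\prod_{j\ne i}F(u_j)\le\rho(w,\theta)\,\psi(m^r).$$

*Proof.* Put $H_i=\log(1/F(u_i))$. Let $E'$ denote expectation when the $u_i$ are independent with density $F/m$. The left side is at most
$$m^rE'\Big[w\sum_iH_i^s+(1-w)\max_iH_i^s\Big]=m^r\,r\int_0^1g_w\,q^s,$$
where $q$ is the quantile function of $H_1$ under $E'$. By Jensen's inequality,
$$\int_0^1 q=E'H_1\le\log E'[1/F(u_1)]=\log(1/m).$$
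Now (5) gives the bound $\rho(w,\theta)\,m^r(r\log(1/m))^s$, as required. ∎

**Remark 1.** The change of density is the one used to condition a branching process on extinction [13]. Fractional moments are a standard tool for random cascades [14]. The event that some path has its labels in a given set is the target percolation of [15].

**Definition 5.** A *test* consists of the following nonrandom data:

- a set $J\subseteq\{1,\dots,N\}$ of levels, with complement $J^c$;
- a measurable set $A\subseteq(0,1)^{J^c}$;
- for each $l\in J$, a number $p_l\in(0,\frac12]$ and a measurable set $B_l\subseteq(0,1)$.

A path $\pi$ with labels $x$ *passes* if $x_{J^c}\in A$ and $x_l\in B_l$ for all $l\in J$. Let another path have labels $z$, and let $k$ be the first level at which its action differs from that of $\pi$. It is a *rival* of $\pi$ if
$$z_{J^c}\in A\quad\text{and}\quad z_l\ge1-p_l\ \text{ for all }l\in J\text{ with }l\ge k.\tag{6}$$
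The test *isolates* $\pi$ if $\pi$ passes and has no rival.

**Lemma 2.** *For every test and every local rule,*
$$E\sum_{\pi\text{ isolated}}w^{D(\pi)}\le\prod_{k=1}^Nc_k,\qquad c_k=\begin{cases}\rho(w,\theta),&k\notin J,\\ r2^r\,|B_k|\,p_k^{-s},&k\in J,\end{cases}$$
*where $|B|$ denotes Lebesgue measure.*

*Proof.* Mark each leaf with probability $1-e^{-s}$, independently of everything else. A path is marked if its leaf is.

Consider a node at depth $k$, reached through labels $y=(y_1,\dots,y_k)$. Let $F_k(y)$ be the probability, given $y$, that no marked path through this node has labels $z$ with $z_{J^c}\in A$ and $z_l\ge1-p_l$ for all $l\in J$, $l>k$. Then $F_k>0$, and $F_k$ does not depend on the coordinates in $J$. Also $F_N(y)=e^{-s}$ if $y_{J^c}\in A$, and $F_N(y)=1$ otherwise. By independence of the subtrees,
$$F_{k-1}(y)=\begin{cases}\big(\int_0^1F_k(y,u)\,du\big)^r,&k\notin J,\\[2pt] \big(1-p_k+p_kF_k(y,\cdot)\big)^r,&k\in J.\end{cases}\tag{7}$$

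For a node $v$ at depth $k$, consider the paths $\pi$ through $v$, with labels $x$, such that

- $x_{J^c}\in A$;
- $x_l\in B_l$ for all $l\in J$ with $l>k$;
- no marked rival of $\pi$ goes through $v$.

Let $Y_v$ be the sum of $w^{D_k(\pi)}$ over these paths, where $D_k$ counts the departures at levels greater than $k$. The sum in the lemma is at most $Y_{\rm root}$.

Let $\mathcal O_v$ be the $\sigma$-field generated by the seed and by all labels and marks outside the subtree rooted at $v$. It determines the labels $y$ leading to $v$. We prove by downward induction on $k$ that
$$E[Y_v\mid\mathcal O_v]\le C_k\,\psi(F_k(y)),\qquad C_k=\frac{c_{k+1}\cdots c_N}{\psi(e^{-s})}.\tag{8}$$
At a leaf, both sides equal $\mathbf 1\{y_{J^c}\in A\}$.

Let $v$ have depth $k-1$, children $v_1,\dots,v_r$, and action labels $u_1,\dots,u_r$. Put $w_i=1$ for its preferred action and $w_i=w$ otherwise. Put $\chi_i=\mathbf 1\{u_i\in B_k\}$ if $k\in J$, and $\chi_i=1$ if not. Let $I_j$ be the indicator that no marked path through $v_j$ satisfies (6). Then
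$$Y_v=\sum_iw_i\,\chi_i\,Y_{v_i}\prod_{j\ne i}I_j .$$
In the $i$th term, every factor except $Y_{v_i}$ is $\mathcal O_{v_i}$-measurable. The induction hypothesis therefore gives
$$E[Y_v\mid\mathcal O_v]\le C_k\,E\Big[\sum_iw_i\,\chi_i\,\psi(F_k(y,u_i))\prod_{j\ne i}I_j\ \Big|\ \mathcal O_v\Big].\tag{9}$$

Suppose $k\notin J$, and condition also on $u_1,\dots,u_r$. Because the rule is local, the $w_i$ are now determined. The $I_j$ are independent, with means $F_k(y,u_j)$. By Lemma 1 and (7), the right side of (9) is at most $C_kc_k\,\psi(F_{k-1}(y))$.

Suppose $k\in J$, and write $F$ for the constant $F_k(y,\cdot)$. The right side of (9) is at most $C_k\,r|B_k|\,\psi(F)$. We have
$$\psi(F)\le(F\log(1/F))^s\le(1-F)^s .$$
By (7) and $p_k\le\frac12$, we also have $F_{k-1}(y)\ge2^{-r}$ and $\log(1/F_{k-1}(y))\ge p_k(1-F)$. Hence $\psi(F)\le2^rp_k^{-s}\,\psi(F_{k-1}(y))$, and the same bound follows.

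This proves (8). At the root, $\psi(F_0)\le\psi(e^{-s})$ completes the proof. ∎

**Remark 2.** Take $J$ empty and $w=0$. For *every* measurable $A$ and every $N$, the preferred path is the only path with labels in $A$ with probability at most $\rho_r^N$. No symmetry or monotonicity is needed here.

We now attach a test to each label vector $x$. Fix $\eta\in(0,\frac12]$ and a positive integer $K$, and call $\lfloor Ku\rfloor$ the *bin* of $u$. Let
$$J_1=\{l:x_l\ge1-\eta\}.$$
Order the other levels by putting $i\prec j$ when $i<j$ and $x_i$ lies in a strictly higher bin than $x_j$. Partition them into as few chains as possible. Let $J_0$ consist of the last level of each chain. The test $T(x)$ has $J=J_0\cup J_1$ and the following data.

- For $l\in J_0$: $p_l=\eta$ and $B_l=(0,1)$.
- For $l\in J_1$: $p_l$ is the number of the form $\eta2^{-m}$, with $m\ge1$ an integer, such that $p_l<1-x_l\le2p_l$. Also $B_l=[1-2p_l,1-p_l)$.
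- $A$ is the set of vectors having as many coordinates in each bin as $x_{J^c}$ has.

**Lemma 3.** *An admissible path with labels $x$ is isolated by $T(x)$.*

*Proof.* The path passes by construction. Suppose it has a rival with labels $z$, first differing from it at level $k$. We show that $z$ covers $x$.

For $i<k$, match $x_i$ with $z_i=x_i$. For $l\in J_1$ with $l\ge k$, match $x_l$ with $z_l\ge1-p_l>x_l$.

The vectors $x$ and $z$ have the same bin counts on $J^c$ and agree before level $k$. So there is a permutation $\tau$ of $J^c\cap\{k,\dots,N\}$ such that $z_{\tau(i)}$ and $x_i$ always share a bin.

Take a chain that meets $\{k,\dots,N\}$, say in $i_1<\dots<i_m$. Then $i_m\in J_0$, and $i_1,\dots,i_{m-1}\in J^c$. For $a<m$, match $x_{i_{a+1}}$ with $z_{\tau(i_a)}$, which lies in a strictly higher bin. Match $x_{i_1}$ with $z_{i_m}\ge1-\eta>x_{i_1}$.

Doing this for every such chain, we use each coordinate of $x$ and of $z$ exactly once. Thus $z$ covers $x$, contrary to admissibility. ∎

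**Proof of Theorem 1(a).** Fix $\epsilon\in(0,\frac12)$. Choose $\eta\in(0,\epsilon]$ with $\eta^\epsilon\le1/(4r)$, and then $K$ with $K^{-\eta}\le1/(4r)$. Call a path *regular* if its labels give $|J_1|\le\epsilon N$ and $|J_0|\le\eta N$.

For a fixed path, $\mathrm{Prob}[|J_1|>\epsilon N]\le2^N\eta^{\epsilon N}$. If $|J_0|>\eta N$, then Proposition 3 gives $m=\lfloor\eta N\rfloor+1$ levels along which the bins are nondecreasing. There are at most $2^N$ choices of these levels. There are at most $(N+1)^K$ nondecreasing bin sequences of length $m$, and each has probability $K^{-m}\le K^{-\eta N}$. Summing over the $r^N$ paths, the expected number of irregular paths is at most $2(N+1)^K2^{-N}$.

By Lemma 3, each regular admissible path is isolated by a test in the nonrandom countable family specified by

- disjoint sets $J_0,J_1$ with $|J_0|\le\eta N$ and $|J_1|\le\epsilon N$;
- a vector of bin counts;
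- numbers $p_l\in\{\eta/2,\eta/4,\dots\}$ for $l\in J_1$.

We sum the bound of Lemma 2 over this family. There are at most $e^{2Nh(\epsilon)}$ pairs $(J_0,J_1)$, where $h(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$. There are at most $(N+1)^K$ count vectors. Put $C=r2^r/(2^{1/\theta}-1)$, so that $C\ge r2^r$.

For $l\in J_1$ we have $c_l=r2^rp_l^{1/\theta}$, and the sum of this over all values of $p_l$ is at most $C$. For $l\in J_0$ we have $c_l\le C/\eta$. By (2), the remaining factors contribute $\rho(w,\theta)^{N-|J|}\le2^{|J|}\rho(w,\theta)^N$. Therefore
$$EZ_N(w)\le(N+1)^K\Big[2\cdot2^{-N}+\Big(e^{2h(\epsilon)}(2C)^{2\epsilon}\eta^{-\eta}\rho(w,\theta)\Big)^N\Big].$$
The right side depends on neither $\mu$ nor the rule. Using (2) again,
$$\limsup_{N\to\infty}\ \sup_{\mu,\ \rm rule}\big(EZ_N(w)\big)^{1/N}\le e^{2h(\epsilon)}(2C)^{2\epsilon}\eta^{-\eta}\rho(w,\theta).$$
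Let $\epsilon\to0$, so that $\eta\to0$, and then take the infimum over $\theta>1$. ∎

**Proof of Theorem 1(b).** The path $\pi^*$ is admissible, so (a) gives the upper bound.

For the lower bound, write each reward probability as $g_w(u)$ with $u$ uniform. Fix a path $\pi$ and condition on its variables $u_1,\dots,u_N$. Its action at level $i$ is preferred with probability $u_i^{r-1}$, independently over the levels. So $w^{D(\pi)}$ has conditional mean $\prod_ig_w(u_i)$, which is the product of the labels of $\pi$.

Both $w^{D(\pi)}$ and $\mathbf 1\{\pi=\pi^*\}$ are nonincreasing in the variables off $\pi$. By Proposition 2,
$$E\big[w^{D(\pi)}\mathbf 1\{\pi=\pi^*\}\big]\ge E\Big[\prod_ig_w(u_i)\,\mathbf 1\{\pi=\pi^*\}\Big].$$
Summing over $\pi$ gives $E\,w^{D(\pi^*)}\ge EV_N$. By (4), $V_N^{1/N}\to\rho(w)$ in probability. Hence $\liminf(EV_N)^{1/N}\ge\rho(w)$. ∎

**Proof of Theorem 2.** (a) The upper bounds are Theorem 1(a) with $w=0$. Admissibility of the greedy path depends only on the relative order of the labels, so its probability is the same for all $\mu$. Theorem 1(b) with $w=0$ gives the lower bound.

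(b) Replacing every label $d$ by $ad^b$ changes neither the greedy path nor the optimal path for the product. So the first assertion is Theorem 1(b) with $w=0$.

Now let $d$ have any atomless law $\mu$, with essential supremum $\bar d$. The continuous function $t\mapsto(rEd^t)^{1/t}$ tends to $\infty$ as $t\to0$ and to $\bar d$ as $t\to\infty$. It is below $\bar d$ for large $t$, because $E(d/\bar d)^t\to0$. Hence it attains its infimum $\Lambda>0$ at some $t>0$.

Let $\theta$ attain the minimum in (1), and put $s=1-1/\theta$. Let $q$ be the quantile function of $d^t$, and let $d_*$ be the maximum of $r$ independent copies of $d$. By (5),
$$\kappa:=\Lambda^{-ts}E\,d_*^{ts}=\frac{r\int_0^1u^{r-1}q(u)^s\,du}{\big(r\int_0^1q\big)^s}\le\rho_r .$$
Equality requires $q(u)$ to be a multiple of $u^{(r-1)\theta}$, which makes $\mu$ the law of some $aU^b$. It remains to prove that $\limsup P_N(\mu)^{1/N}\le\kappa$.

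Let $R_n$ be the product of the last $n$ labels of the greedy path. It is a product of $n$ independent copies of $d_*$. Consider the paths that follow the greedy path to its automaton at level $N-n+1$ and then take that automaton's worst action. Let $W_n$ be the largest product of the last $n$ labels among these paths. The $W_n$ involve different automata and disjoint subtrees, so they are independent. The law of $W_n$ does not depend on $N$, and $W_n^{1/n}\to\Lambda$ in probability by (4).

Type II requires $R_n>W_n$ for every $n$. So, for $0<L<\Lambda$ and $0<\epsilon<1$, Markov's inequality gives
$$P_N(\mu)\le\prod_{(1-\epsilon)N\le n\le N}\mathrm{Prob}[W_n\le L^n]\ +\sum_{(1-\epsilon)N\le n\le N}\big(L^{-ts}E\,d_*^{ts}\big)^n .$$
The factors in the product tend to $0$ uniformly, so the product decays faster than any exponential in $N$. For $L$ near $\Lambda$, the base in the sum is less than $1$. Hence $\limsup P_N(\mu)^{1/N}\le(L^{-ts}E\,d_*^{ts})^{1-\epsilon}$. Let $L\to\Lambda$ and $\epsilon\to0$. ∎

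**Proof of Theorem 3.** (a) By (3), there is $\lambda>0$ with
$$e^{\lambda a}\,r\int_0^1e^{-\lambda(1-u^{r-1})}\,du<1.$$
For $\theta>\max(1,\lambda)$ put $w=1-\lambda/\theta$. Then $g_w(u)^\theta\le e^{-\lambda(1-u^{r-1})}$, and $w^{-a\theta}\to e^{\lambda a}$ as $\theta\to\infty$. So $w^{-a}\rho(w,\theta)<1$ for some $\theta$. By Markov's inequality, the probability in question is at most $w^{-aN}EZ_N(w)$. Theorem 1(a) now gives the claim.

(b) Fix a path $\pi$ and condition on its labels $d_i=u_i^{r-1}$. The conditional mean of $N-D(\pi)$ is $\sum_id_i$. Both $N-D(\pi)$ and $\mathbf 1\{\pi=\pi^*\}$ are nonincreasing in the labels off $\pi$. Apply Proposition 2 and sum over $\pi$. This gives $ED(\pi^*)\le EM_N$, where $M_N$ is the least total of the costs $1-d_i$ over all paths.

By Proposition 1 and bounded convergence, $EM_N/N\to\delta_r$. Put $\xi_N=D(\pi^*)/N-\delta_r$, which is bounded. We have shown that $\limsup E\xi_N\le0$. By (a), the negative part $\xi_N^-$ has mean tending to $0$. Hence $E|\xi_N|=E\xi_N+2E\xi_N^-\to0$. ∎

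## 5. NUMERICAL RESULTS

Differentiating (1) and putting $\gamma=1/(1+(r-1)\theta)$ gives
$$\rho_r=e^{-(r-1)\gamma},\qquad r\gamma e^{1-\gamma}=1,\quad 0<\gamma<1 .$$
Table 1 is computed from this formula.

**TABLE 1.** Exponential rate of the type-II class

| $r$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $\rho_r$ | 0.793 | 0.754 | 0.727 | 0.709 | 0.692 |

For comparison, a hierarchy is of type I in the sense of [1] when the best actions of the $N$ entire levels form a path. The positions of these actions are independent and uniform, so this has probability $r^{-N(N-1)/2}$. Type II is thus far more common than type I, although still exponentially rare.

For $r=2$, the supremum in (3) is attained near $\lambda=5.26$, and $\delta_2\approx0.1848$. Thus, with high probability, in a deep binary hierarchy more than 18% of the automata on the optimal path must play their worse action, whatever the law and the criterion. The sum criterion with uniform reward probabilities attains the fraction $\delta_2$.

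## 6. CONCLUSIONS

In a random hierarchy, learning without upward information transfer finds the optimal path with probability at most $(\rho_r+o(1))^N$, even if the criterion is chosen afterwards. The transfer used in [1] is therefore needed in almost all deep hierarchies. The two criteria named in [1] are both extremal. The product attains the largest exponential rate for type II, and the sum attains the smallest fraction of departures.

Our estimates identify exponential rates only, and the size of the subexponential factor in Theorem 2(a) remains open. We also do not know whether the upper bound holds for a fixed symmetric objective that is not monotone. By Remark 2, applied to each level set, it does hold for every fixed objective that takes $e^{o(N)}$ distinct values.
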